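\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Net}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{Online Learning of the Hidden State with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the hidden state of a linear Gaussian system can be estimated online from its outputs, when the system is only known to belong to a given model class. The benchmark is the Kalman filter of the true system. Tsiamis and Pappas proved that the outputs of a non-explosive system can be predicted with polylogarithmic regret, and asked what is possible for the state when the dynamics are unknown. We answer this question for arbitrary bounded classes of non-explosive systems with uniformly stable Kalman filters, without assuming identifiability. Up to a constant factor, a maximum likelihood filter pays only what it would cost, at each time, to face the hardest single alternative to the true system. We then evaluate this cost. Near a generic point of any smooth family, the optimal regret after $N$ observations is bounded, of order $\log N$, or of order $N^\alpha$ for a positive \emph{integer} $\alpha$, which is computed by linear algebra. Nothing lies between logarithmic and linear regret. Logarithmic regret is achievable exactly when the state is identifiable to first order and a second condition holds that involves only the noise-free dynamics. Over whole semialgebraic classes the exponent is rational, and every positive rational occurs. In particular, there are identifiable models for which the state error of every algorithm diverges while that of the Kalman filter stays bounded.
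\end{abstract}

\section{Introduction}
Kalman filters are mostly used to estimate quantities that no sensor reports, such as the position of a vehicle or the trend of an economy. Physics usually supplies the form of the model and leaves some gains, time constants and noise levels unknown. These must be learned from the same outputs that are being filtered. Such models are often not stable, since positions, biases and trends drift.

For predicting the \emph{outputs}, this uncertainty costs very little. \citet{TP} obtained polylogarithmic regret against the Kalman filter for all non-explosive systems, with no dependence on the stability gap. Their guarantee extends to the state when only the noise covariances are unknown. For unknown dynamics, they asked for a meaningful notion of state regret and for logarithmic bounds on it.

There are two obstacles. The familiar one is that two models may explain the same outputs with different states. The second one persists when the model is identifiable. Suppose that a random walk with unit variance steps is measured by a sensor with unknown gain. After $k$ steps the gain is known to accuracy $k^{-1/2}$, but the walk has moved a distance $k^{1/2}$, so the resulting error in the state does not decay. In general, different parameters are learned at different rates and multiply signals that grow at different rates. We determine the outcome of this competition. Our contributions are the following.

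{\bf Regret for arbitrary model classes:} Let $\omega_k(\theta)$ be the largest disagreement between the Kalman estimates of the true system $\theta$ and of a model that $k$ observations cannot tell apart from it. An excess error of this order is unavoidable even if the learner is told both models. We give one algorithm whose regret is $O(1+\sum_{k\le N}\omega_k(\theta))$ at every $\theta$. No logarithmic factor is lost, and the constant does not depend on the stability gap.

{\bf An integer law for smooth families:} Near a generic parameter, the optimal excess error at time $k$ is of exact order $k^{\alpha-1}$, where $\alpha$ is an integer given by pole orders. Thus either the Kalman filter is approached at rate $1/k$ or faster, or it cannot be approached at all.

{\bf A test for logarithmic regret:} The first case occurs if and only if the state is identifiable to first order and a condition on the regulator equations of the drifting modes holds. The second condition does not involve the noise covariances, so knowing them cannot repair its failure.

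{\bf Rational exponents for semialgebraic classes:} If the class is described by polynomial equalities and inequalities, then the minimax regret is either $O(\log N)$ or of exact order $N^\alpha$ with $\alpha$ rational. This covers singular parameters as well.

{\bf Gap between outputs and states:} Identifiable chains of integrators with one uncalibrated sensor realize every positive integer $\alpha$, although their outputs can be predicted with logarithmic regret. For the state, the stability gap does matter.

\subsection{Related work}
Polylogarithmic regret for output prediction was proved by \citet{TP}, \citet{Ghai} and \citet{SLIP}, and sharpened to $O(\log^3N)$ by \citet{QZ}. The closest work on the state is \citet{Ye}. For stable systems they prove a linear lower bound when only outputs are available, and they obtain square-root regret from additional queries of the state. We use no state measurements, allow unbounded states, and determine which prior knowledge permits which rate.

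Joint estimation of states and parameters is a classical subject \citep{Mehra,Ljung}, and banks of Kalman filters go back to \citet{Magill}. \citet{Hamilton} and \citet{AK} approximate the contribution of parameter uncertainty to the state error. It is well known that unit roots produce several rates of parameter estimation \citep{CW,Johansen}. In adaptive control, Fisher information and identifiability conditions separate logarithmic from square-root regret \citep{ZS,LiuA}. \citet{LiuB} classifies the minimax regret of LQG control on fixed model families as bounded, logarithmic, a rational sublinear power, or linear. Theorem~\ref{thm:rational} is a counterpart of that classification for filtering with unbounded signals.

We use several ideas from elsewhere. Estimation over nets with bounded local entropy is due to \citet{LeCam} and \citet{Birge}. Two-point moduli are due to \citet{DL}, and their use as a benchmark at each instance to \citet{CL}. Lemma~\ref{lem:growth} is an inequality in the style of \citet{Turan}; we prove it by using a polynomial recursion, as \citet{TP} do, at every time scale. Lemma~\ref{lem:box} is modeled on the ball-box theorem of \citet{NSW}. The regulator equations come from \citet{Francis}.

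\textbf{Paper organization.} Section~\ref{sec:form} states the problem and Section~\ref{sec:alg} the algorithm. The results are in Section~\ref{sec:analysis}, followed by applications in Section~\ref{sec:ext} and open questions in Section~\ref{sec:concl}. The Appendix contains the proofs.

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $A^*$ for the transpose and $\rho(A)$ for the spectral radius. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on time. The letters $b$ and $c$ denote a large and a small constant of this kind, which may change from line to line.

\section{Problem Formulation}\label{sec:form}
A model $\theta=(A,C,Q,R,H)$ describes the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad z_k=Hx_k,
\end{equation}
with state $x_k\in\R^n$, output $y_k\in\R^m$ and target $z_k\in\R^{n_z}$. The noises $w_k\sim\N(0,Q)$, $v_k\sim\N(0,R)$ and the initial state are independent. The learner knows a class $\Theta$ that contains the true model, and observes only the outputs. The choice $H=I$ gives state estimation and $H=C$ gives output prediction. Each model declares through $H$ which quantity is to be estimated, so the problem is well posed even if the state-space basis is unknown.

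\begin{assumption}\label{ass:ne}
Every model in $\Theta$ is non-explosive, that is, $\rho(A)\le1$.
\end{assumption}

An algorithm produces estimates $\tilde z_k$ from $y_0,\dots,y_{k-1}$. Let $\hat z_k^\theta=\E_\theta[z_k\mid y_0,\dots,y_{k-1}]$ be the Kalman estimate. We define the excess error and the regret by
\[
\Err_k(\theta)\triangleq\E_\theta\norm{z_k-\tilde z_k}^2-\E_\theta\norm{z_k-\hat z^\theta_k}^2=\E_\theta\norm{\tilde z_k-\hat z_k^\theta}^2,\qquad
\Reg_N(\theta)\triangleq\sum_{k=1}^N\Err_k(\theta).
\]
The regret is the mean of the square loss $\LL_N\triangleq\sum_{k=1}^N\norm{\tilde z_k-\hat z_k^\theta}^2$.

\begin{problem}
Given $\Theta$, determine the order of $\Err_k^\star\triangleq\inf\sup_{\theta\in\Theta}\Err_k(\theta)$ and $\Reg_N^\star\triangleq\inf\sup_{\theta\in\Theta}\Reg_N(\theta)$, where the infima are over all algorithms, and find an algorithm that attains them.
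\end{problem}

\subsection{Kalman Filter Background}
Let $P$ be the stabilizing solution of the filtering Riccati equation. Let $LL^*=CPC^*+R$ be the Cholesky factorization of the innovation covariance, $K=APC^*(LL^*)^{-1}$ the gain, and $F=A-KC$. As in \citet{TP}, we take $x_0\sim\N(0,P)$, so that the filter is time invariant \citep{AM}:
\begin{equation}\label{eq:kf}
\hat x_{k+1}=A\hat x_k+KL\varepsilon_k,\qquad \varepsilon_k=L^{-1}(y_k-C\hat x_k),\qquad \hat z_k=H\hat x_k,\qquad \hat x_0=0.
\end{equation}
The filter of any model $\eta$ can be run on any data. We denote its signals by $\hat x^\eta_k,\varepsilon_k^\eta,\hat z_k^\eta$. Under $\P_\theta$, the residuals $\varepsilon_k^\theta$ are i.i.d.\ $\N(0,I)$.

\begin{assumption}\label{ass:bd}
There are $M\ge1$ and $\bar\rho<1$ such that, for every model in $\Theta$, the matrices $A,C,H,K,L,L^{-1}$ have norm at most $M$, and $\norm{F^k}\le M\bar\rho^k$ for all $k\ge0$.
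\end{assumption}

By continuity of $P$, this holds on every compact set of models with $(A,C)$ observable, $(A,Q^{1/2})$ controllable and $R\succ0$. It imposes no margin on $A$ itself.

We describe each model by three power series in the lag variable $s$:
\[
\Phi_\theta=\big(I+sC(I-sA)^{-1}K\big)L,\qquad W_\theta=L^{-1}\big(I-sC(I-sF)^{-1}K\big),\qquad G_\theta=H(I-sF)^{-1}K.
\]
Then $W_\theta=\Phi_\theta^{-1}$, and \eqref{eq:kf} reads $y=\Phi_\theta\varepsilon^\theta$, $\varepsilon^\theta=W_\theta y$ and $\hat z^\theta=sG_\theta y$.

\section{Online Estimation Algorithm}\label{sec:alg}
The algorithm discretizes the class at the resolution that the data can support. For a matrix series $X=\sum_{j\ge0}X_js^j$, let
\[
\norm{X}_k^2\triangleq k\sum_{j<k}\norm{X_j}_F^2 .
\]
For two models, define
\begin{equation}\label{eq:dD}
d_k(\theta,\eta)\triangleq\norm{W_\eta\Phi_\theta-I}_k,\qquad
D_k(\theta,\eta)\triangleq\E_\theta\norm{\hat z_k^\eta-\hat z_k^\theta}^2=\frac1k\norm{(G_\eta-G_\theta)\Phi_\theta}_k^2 .
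\end{equation}
The first quantity measures how far the residuals of $\eta$ are from white noise over $k$ steps when $\theta$ is true. The second measures how much the two filters disagree about the target.

Call a subset of $\Theta$ \emph{$k$-separated} if $d_k(\eta,\eta')>1/20$ for every ordered pair of distinct elements. Put $\nu\triangleq2n+1$. By Lemma~\ref{lem:pack} below, for $k\ge\nu$ such sets have size at most polynomial in $k$, so maximal ones exist.

\begin{algorithm}[ht]
\caption{Online Estimation Algorithm}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} model class $\Theta$
\STATE Output $\tilde z_k=0$ for $k<\nu$
\FOR{$k=\nu,\nu+1,\dots$}
\STATE Take a maximal $k$-separated set $\Net_k\subseteq\Theta$, chosen independently of the data
\STATE Select $\hat\theta_k\in\Net_k$ minimizing $k\log\det L_\eta+\frac12\sum_{j<k}\norm{\varepsilon_j^\eta}^2$ over $\eta\in\Net_k$
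\STATE Output $\tilde z_k=\hat z_k^{\hat\theta_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} reports the Kalman estimate of the most likely model in the net. The selection does not use $H$, so the same run serves all targets.

\section{Regret Analysis}\label{sec:analysis}
The difficulty of the problem is captured by
\[
\omega_k(\theta)\triangleq\sup\{D_k(\theta,\eta):\ \eta\in\Theta,\ d_k(\theta,\eta)\le1\},\qquad \omega_k^\star\triangleq\sup_{\theta\in\Theta}\omega_k(\theta).
\]

\begin{theorem}[Regret for arbitrary classes]\label{thm:main}
Let Assumptions~\ref{ass:ne} and~\ref{ass:bd} hold. The following statements hold with constants that depend only on $n,m,n_z,M,\bar\rho$.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta$ and every $N$, Algorithm~\ref{alg} satisfies
\[
\Reg_N(\theta)\lesssim1+\sum_{k=1}^N\omega_k(\theta).
\]
With probability at least $1-\delta$, the loss $\LL_N$ obeys the same bound multiplied by $\log^b(e/\delta)$. If $\omega_j(\theta)\le\beta j^a$ for all $j$, where $\beta\ge1$ and $a\in\R$, then $\Err_k(\theta)\lesssim\beta k^a$, with a constant that also depends on $a$.
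\item[(b)] Every algorithm satisfies $\Err_k(\theta)+\Err_k(\eta)\gtrsim D_k(\theta,\eta)$ whenever $d_k(\theta,\eta)\le1$. Consequently,
\[
\Err_k^\star\gtrsim\omega_k^\star,\qquad \Reg_N^\star\gtrsim\max_{k\le N}k\,\omega_k^\star .
\]
\end{enumerate}
\end{theorem}

No smoothness, convexity or identifiability is assumed. For every class, the worst-case regret of Algorithm~\ref{alg} is $O(1+\Reg_N^\star\log N)$. It is $O(\Reg_N^\star)$ whenever $k\omega_k^\star$ grows like a positive power of $k$.

We next compute $\omega_k$ for physically parameterized models. Let the model depend smoothly on a parameter, also called $\theta$, in an open subset of a Euclidean space. Assume that $\rho(A)\le1$, $\rho(F)<1$ and $L$ is invertible throughout. Then Assumption~\ref{ass:bd} holds on compact subsets. For a direction $h$, define the sensitivities
\[
\Omega_h\triangleq(\partial_hW_\theta)\Phi_\theta,\qquad \Psi_h\triangleq(\partial_hG_\theta)\Phi_\theta .
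\]
For a rational matrix $X\neq0$, let $\ord X$ be the largest order of a pole of $X$ on the unit circle, or $0$ if there is none. Put $\ord0=-1$. Set
\[
p(h)\triangleq\ord\Omega_h,\qquad q(h)\triangleq\ord\Psi_h,\qquad
\gamma(-1)\triangleq0,\quad\gamma(0)\triangleq1,\quad\gamma(j)\triangleq2j\ \text{ for }j\ge1 .
\]
Roughly speaking, direction $h$ is learned to accuracy $k^{-\gamma(p(h))/2}$, and a unit error in it costs $k^{\gamma(q(h))}$ over $k$ steps. This suggests the integer
\begin{equation}\label{eq:alpha}
\alpha(\theta)\triangleq\max\big\{\gamma(q(h))-\gamma(p(h)):\ \Psi_h\ne0\big\}.
\end{equation}
If $\kappa$ is the size of the largest Jordan block of $A$ on the unit circle, then $\alpha\le\max\{2\kappa,1\}$.

We call $\theta^\circ$ \emph{regular} if the following numbers are constant near it: the number of distinct eigenvalues of $A$, the number of those that lie on the unit circle, and the dimensions of the subspaces
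\[
\V_{i,j}(\theta)\triangleq\{h:\ p(h)\le i,\ q(h)\le j\},\qquad -1\le i,j\le n .
\]
If $\Psi_h=0$ for all $h$ at a regular point, then all nearby models have the same filter $G_\theta$ and the regret is zero. We exclude this trivial case.

\begin{theorem}[Regret for smooth families]\label{thm:integer}
The regular parameters form an open dense set, which has full measure if the family is real analytic. Let $\Theta$ be a sufficiently small closed ball around a regular parameter $\theta^\circ$, and let $\alpha=\alpha(\theta^\circ)\in\mathbb Z$. Then, for large $k$ and $N$,
\[
\Err_k^\star\asymp k^{\alpha-1},\qquad
\Reg_N^\star\asymp\begin{cases}1,&\alpha<0,\\ \log N,&\alpha=0,\\ N^\alpha,&\alpha\ge1.\end{cases}
\]
Algorithm~\ref{alg} attains all these rates.
\end{theorem}

The boundary $\alpha\le0$ has a system theoretic description. At $\theta^\circ$, let the columns of $V$ be a basis of the invariant subspace of $A$ that belongs to its eigenvalues on the unit circle. Write $AV=VJ$, let $J_0$ be the nilpotent part of $J$, and put $V_j=VJ_0^j$. A dot denotes the derivative in direction $h$.

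\begin{theorem}[Test for logarithmic regret]\label{thm:test}
In the setting of Theorem~\ref{thm:integer}, $\Reg_N^\star=O(\log N)$ if both conditions below hold for every direction $h$. Otherwise $\Reg_N^\star\gtrsim N$.
\begin{enumerate}
\item[(i)] If $\dot W=0$, then $\dot G=0$.
\item[(ii)] For every $j\ge0$, every solution $Z$ of the regulator equations
\begin{equation}\label{eq:reg}
ZJ=AZ+\dot AV_j,\qquad CZ+\dot CV_j=0
\end{equation}
also satisfies $HZ+\dot HV_j=0$.
\end{enumerate}
\end{theorem}

Condition (i) says that, to first order, the law of the outputs determines the filter. For stable systems it is the only condition. To read (ii), consider the noise-free motions $x_k=V_jJ^k\xi$. Equations~\eqref{eq:reg} say that the perturbed model has nearby motions, displaced by $ZJ^k\xi$, with the same outputs to first order. Condition (ii) asks that they also have the same targets. Noise statistics may identify a parameter that these motions leave undetermined, but they do so too slowly.

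At parameters that are not regular, fractional exponents appear.

\begin{theorem}[Regret for semialgebraic classes]\label{thm:rational}
Let $\Theta$ be a semialgebraic set of models satisfying Assumptions~\ref{ass:ne} and~\ref{ass:bd}. Either $\omega_k^\star=0$ for large $k$ and the regret is bounded, or $\Err_k^\star\asymp k^{\alpha-1}$ for large $k$ and some rational $\alpha$. In the second case $\Reg_N^\star\asymp N^\alpha$ if $\alpha>0$, $\Reg_N^\star=O(\log N)$ if $\alpha=0$, and $\Reg_N^\star=O(1)$ if $\alpha<0$. Algorithm~\ref{alg} attains these bounds. Every positive rational $\alpha$ occurs for some class.
\end{theorem}

The constants in Theorems~\ref{thm:integer}--\ref{thm:rational} may depend on the class.

\subsection{Regret analysis overview}
Theorem~\ref{thm:main} rests on three lemmas, whose constants depend only on $n,m,M,\bar\rho$.

\textbf{Growth.} The disagreement between two filters grows at most polynomially from any time scale to any larger one. This is where Assumption~\ref{ass:ne} is used.

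\begin{lemma}[Growth across time scales]\label{lem:growth}
Let $X$ be $W_\eta\Phi_\theta-I$ or $(G_\eta-G_\theta)\Phi_\theta$, with $\theta,\eta\in\Theta$. Then $\norm{X}_k\le(6\nu k/j)^\nu\norm{X}_j$ for $\nu\le j\le k$.
\end{lemma}

\textbf{Testing.} Once two models can be distinguished, the chance of confusing them decays exponentially, although the outputs need not mix. Let $\pi_\theta^k$ be the density of $y_0,\dots,y_{k-1}$.

\begin{lemma}[Testing without mixing]\label{lem:test}
If $d_j(\theta,\eta)\ge1/3$, then $\P_\theta(\pi_\eta^k\ge\pi_\theta^k)\lesssim e^{-ck/j}$ for all $k$.
\end{lemma}

\textbf{Counting.} The number of competitors depends only on the ratio of the two time scales. This is why no logarithm is lost.

\begin{lemma}[Local size of the net]\label{lem:pack}
Let $\Net$ be $k$-separated, $\theta\in\Theta$ and $\nu\le j\le k$. Then $\#\{\eta\in\Net:d_j(\theta,\eta)\le1/2\}\lesssim(k/j)^b$ and $\#\Net\lesssim k^b$.
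\end{lemma}

Consider the models in the net that separate from the truth around time $j$. Their number, and their error at time $k$ relative to $\omega_j(\theta)$, are polynomial in $k/j$. The probability of selecting one is exponentially small in $k/j$. Summing over dyadic $j$ gives Theorem~\ref{thm:main}(a).

\textbf{Smooth families.} Here we need the shape of the set $\{\eta:d_k(\theta,\eta)\le1\}$. Its widths can range from $1$ to $k^{-\kappa}$, so the remainder of a Taylor expansion can exceed the thin widths. We instead use coordinates that bend with the set. Near a regular point, choose a smooth frame of vector fields $X_i$ with levels $p_i\in\{-1,\dots,n\}$, such that the $X_i$ with $p_i\le j$ span $\V_{j,n}$ for each $j$. Let $\exp_\theta(t)$ be the time-one flow of $\sum_it_iX_i$ from $\theta$, and put
\[
\Lambda_k(t)^2\triangleq\sum_{i:\,p_i\ge0}t_i^2\,k^{\gamma(p_i)} .
\]

\begin{lemma}[Indistinguishable models lie in a box]\label{lem:box}
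For $\theta$ near $\theta^\circ$, small $t$ and large $k$, the inequality $d_k(\theta,\exp_\theta(t))\le1$ implies $\Lambda_k(t)\lesssim1$. The neighborhoods do not depend on $k$.
\end{lemma}

Integrating $\Psi$ along the flow then gives $k\omega_k^\star\lesssim k^\alpha$.

\textbf{Semialgebraic classes.} By Lemma~\ref{lem:growth}, sums over $k$ steps are comparable to sums discounted by $1-1/k$. The latter are rational functions of the model and of $k$, so quantifier elimination applies.

\section{Extensions and Examples}\label{sec:ext}
\paragraph{The state up to a change of basis}
Let $\Theta$ be any class satisfying our assumptions. Let $H=\mathcal O$ be the observability matrix of each model, with block rows $C,CA,\dots,CA^{n-1}$. For every model $\eta$, the stacked outputs $y_k,\dots,y_{k+n-1}$ equal $\mathcal O_\eta\hat x_k^\eta+\mathcal T_\eta E_k^\eta$. Here $E_k^\eta$ stacks the corresponding residuals and $\mathcal T_\eta$ is a bounded Toeplitz matrix. Conditioning on the past under $\theta$ gives
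\[
\hat z_k^\theta-\hat z_k^\eta=\mathcal T_\eta\,\E_\theta[E_k^\eta-E_k^\theta\mid y_0,\dots,y_{k-1}].
\]
Hence $D_k\lesssim d_{k+n}^2/k\lesssim d_k^2/k$ for $k\ge\nu$, by Lemma~\ref{lem:growth}. So $\omega_k^\star\lesssim1/k$ and the regret is $O(\log N)$. This includes output prediction. If the true system is observable, then $x_k=\mathcal O^\dagger z_k$. Thus the state is always learned with logarithmic regret up to one fixed linear map, and this map is known when $A$ and $C$ are. All larger rates are the price of expressing the state in physical coordinates.

\paragraph{The stability gap}
Let $x_{k+1}=(1-g)x_k+w_k$, $y_k=\theta x_k+v_k$ and $z_k=x_k$, with unit noise variances, known $g\in[0,1/2]$ and unknown $\theta\in[1,2]$. Then
\[
W_\eta\Phi_\theta=\frac{L_\theta(1-sF_\theta)}{L_\eta(1-sF_\eta)} .
\]
The number $\Pi=L_\theta^2-1$ solves $\Pi=(1-g)^2\Pi/(1+\Pi)+\theta^2$, so $dL_\theta/d\theta\asymp1$. It follows that $d_k^2\asymp k(\theta-\eta)^2$, uniformly in $g$. Next,
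\[
\hat x_k^\eta-\hat x_k^\theta=(\theta/\eta-1)\hat x_k^\theta+(L_\theta\varepsilon_k^\theta-L_\eta\varepsilon_k^\eta)/\eta .
\]
The last term has variance $O((\theta-\eta)^2)$, while $\hat x_k^\theta$ has variance of order $\min\{k,1/g\}$. Once $k$ and $1/g$ exceed a constant, we get $\omega_k^\star\asymp\min\{1,1/(gk)\}$. By Theorem~\ref{thm:main}(b), every algorithm has regret $\gtrsim\min\{N,1/g\}$.

\paragraph{Uncalibrated sensors}
Let $A=I+J_0$ be a chain of $\kappa$ integrators, where $J_0$ is the upper shift. Take identity noise covariances and $H=I$. The position $x^{(1)}$ is measured with an unknown gain $\theta>0$. The first equation in \eqref{eq:reg} makes $Z$ a polynomial in $J_0$, and the second forces $Z=-J_0^j/\theta$. This is nonzero for $j<\kappa$, so Lemma~\ref{lem:reg} in the Appendix gives $p\le0$ and $q=\kappa$. The variance of the $\kappa$-th difference of $y$ has positive derivative in $\theta$, so the gain is identifiable and $p=0$. Every $\theta$ is regular, and locally
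\[
\Reg_N^\star\asymp N^{2\kappa-1}.
\]
Now add a calibrated sensor for $x^{(1+i)}$, where $1\le i<\kappa$. Then \eqref{eq:reg} is solvable exactly when row $1+i$ of $J_0^j$ vanishes, that is, when $j\ge\kappa-i$. So $p=\kappa-i$, $q=\kappa$, and
\[
\Reg_N^\star\asymp N^{2i}.
\]
Every positive integer therefore occurs in an identifiable family. For instance, with an uncalibrated position sensor and a calibrated speedometer, the optimal mean square error grows like $k$. This is the order obtained by ignoring the position sensor and summing the speed readings.

\paragraph{Fractional exponents}
Keep the same chain and fix integers $0<a<r$. For $\theta\in[0,1]$, let
\[
y^{(1)}=x^{(1)}+v^{(1)},\qquad y^{(2)}=\theta^ry^{(1)}+v^{(2)},\qquad z=\theta^ax^{(1)},
\]
with independent standard noises. The state filter uses only $y^{(1)}$ and does not depend on $\theta$. The second residual of model $\eta$ is $y^{(2)}-\eta^ry^{(1)}$. Hence, for large $k$,
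\[
d_k\asymp|\theta^r-\eta^r|\,k^\kappa,\qquad kD_k\asymp(\theta^a-\eta^a)^2k^{2\kappa}.
\]
We have $|\theta^a-\eta^a|\le|\theta^r-\eta^r|^{a/r}$, with equality at $\theta=0$. Thus $\alpha=2\kappa(1-a/r)$, which ranges over all positive rationals.

\section{Conclusion and Future Work}\label{sec:concl}
We determined the cost of learning the Kalman state estimate of a non-explosive system from its outputs. For generic smooth models the regret is at most logarithmic or an integer power of the horizon, and a linear algebraic test decides which.

Several questions remain. Our constants can grow rapidly with the dimensions, and the size of the net is a polynomial in $k$ whose degree depends on them. A recursive algorithm with the same rates would be valuable. For general classes, our upper and lower bounds on the cumulative regret can differ by one logarithm. Finally, exogenous inputs could speed up calibration, and it is natural to ask how much input energy is needed to restore logarithmic state regret.

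\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Notation and organization of the Appendix}
Section~\ref{app:sys} proves Lemmas~\ref{lem:growth} and~\ref{lem:pack}, and Section~\ref{app:stat} proves Lemma~\ref{lem:test}. The remaining four sections prove the four theorems in order.

For a series $X$, write $|X|_1=\sum_j\norm{X_j}$. We will often use
\begin{equation}\label{eq:norm}
\norm{X}_k^2\ge\frac kj\norm{X}_j^2\quad(j\le k),\qquad \norm{XY}_k\le|X|_1\norm{Y}_k,\qquad \norm{XY}_k\le\norm{X}_k\norm{Y}_k .
\end{equation}
The first inequality is immediate and the second is Young's inequality. For the third, only the first $k$ coefficients of $X$ matter, and $\sum_{j<k}\norm{X_j}\le\norm{X}_k$ by Cauchy--Schwarz.

We have $W_\eta\Phi_\theta=(W_\eta\Phi_{\bar\theta})(W_{\bar\theta}\Phi_\theta)$ and $W_\theta\Phi_\eta=(W_\eta\Phi_\theta)^{-1}$. So \eqref{eq:norm} and the Neumann series give
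\begin{gather}
1+d_k(\theta,\eta)\le\big(1+d_k(\theta,\bar\theta)\big)\big(1+d_k(\bar\theta,\eta)\big),\label{eq:tri}\\
d_k(\theta,\eta)\le1/2\ \Longrightarrow\ d_k(\eta,\theta)\le2d_k(\theta,\eta).\label{eq:sym}
\end{gather}

\section{Linear Systems Theory}\label{app:sys}
Let $a_\theta=\det(I-sA_\theta)$ and $f_\eta=\det(I-sF_\eta)$. Note that $G_\theta\Phi_\theta=H(I-sA)^{-1}KL$. Hence both series $X$ in Lemma~\ref{lem:growth} satisfy
\begin{equation}\label{eq:deg}
f_\eta\,a_\theta\,X\ \text{ is a matrix polynomial of degree at most }2n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:growth}}
Let $\mu_1,\dots,\mu_\nu$ consist of $0$ and the eigenvalues of $F_\eta$ and $A_\theta$, with multiplicities. They lie in the closed unit disc. By \eqref{eq:deg}, the polynomial $\chi(x)=\prod_i(x-\mu_i)$, applied to the forward shift, annihilates the sequence $(X_i)_{i\ge0}$.

Let $\tau=\lfloor j/\nu\rfloor\ge1$ and $\chi_\tau(x)=\prod_i(x-\mu_i^\tau)$. Since $\chi(x)$ divides $\chi_\tau(x^\tau)$, the polynomial $\chi_\tau$ annihilates each subsequence $Y_l=X_{u+\tau l}$ with $0\le u<\tau$. By Newton interpolation, the remainder of $x^l$ modulo $\chi_\tau$ is
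\[
\sum_{i<\nu}h_{l-i}(\mu_1^\tau,\dots,\mu_{i+1}^\tau)\prod_{r\le i}(x-\mu_r^\tau).
\]
Here $h_{l-i}$ is the complete homogeneous symmetric polynomial, a sum of $\binom li$ monomials. The coefficients of the remainder therefore have absolute sum at most $\sum_{i<\nu}\binom li2^i\le(2l+1)^{\nu-1}$. Hence
\[
\norm{Y_l}_F^2\le(2l+1)^{2\nu-2}\sum_{i<\nu}\norm{Y_i}_F^2 .
\]
Sum over $u<\tau$ and $l<\lceil k/\tau\rceil$. Since $\lceil k/\tau\rceil\le3\nu k/j$ and $\nu\tau\le j$, we obtain
\[
\sum_{i<k}\norm{X_i}_F^2\le(6\nu k/j)^{2\nu-1}\sum_{i<j}\norm{X_i}_F^2 .
\]
Multiplying by $k$ proves the lemma.\qed

\medskip
Assumption~\ref{ass:bd} gives $\norm{X}_\nu\lesssim1$. Taking $j=\nu$, we see that for all pairs of models
\begin{equation}\label{eq:crude}
d_k(\theta,\eta)\lesssim k^\nu,\qquad D_k(\theta,\eta)\lesssim k^{2\nu}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pack}}
We show that, for $\beta\ge1$, the number of $\eta\in\Net$ with
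\begin{equation}\label{eq:ball}
d_k(\theta,\eta)\le\beta\quad\text{and}\quad d_k(\eta,\theta)\le\beta
\end{equation}
is $\lesssim\beta^b$. The first claim then follows with $\beta=(6\nu k/j)^\nu$, by \eqref{eq:sym} and Lemma~\ref{lem:growth}. The second follows from \eqref{eq:crude}.

Put $E_\eta=W_\eta\Phi_\theta-I$ and $Y_\eta=f_\eta E_\eta$. By \eqref{eq:deg}, $a_\theta Y_\eta$ is a polynomial of degree at most $2n$. Since $\theta$ is fixed, all pairs $(Y_\eta,f_\eta)$ lie in one vector space of dimension at most $m^2\nu+n+1$. Give it the seminorm $\norm{Y}_k+|f|_1$. The eigenvalues of $F_\eta$ have modulus at most $\bar\rho$, so $|f_\eta|_1\le2^n$ and $|1/f_\eta|_1\le(1-\bar\rho)^{-n}$. Thus the pairs that come from \eqref{eq:ball} lie in a ball of radius $2^{n+1}\beta$.

For two distinct such models $\eta,\eta'$, we have
\[
W_{\eta'}\Phi_\eta-I=(E_{\eta'}-E_\eta)W_\theta\Phi_\eta,\qquad
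E_{\eta'}-E_\eta=\frac{Y_{\eta'}-Y_\eta+(f_\eta-f_{\eta'})E_\eta}{f_{\eta'}} .
\]
By \eqref{eq:norm} and \eqref{eq:ball},
\[
\tfrac1{20}<d_k(\eta,\eta')\lesssim(1+\beta)\big(\norm{Y_{\eta'}-Y_\eta}_k+\beta\,|f_\eta-f_{\eta'}|_1\big).
\]
So the pairs are at mutual distance $\gtrsim\beta^{-2}$. A volume comparison, in the quotient by the null space of the seminorm, bounds their number by a constant times $\beta^{3(m^2\nu+n+1)}$.\qed

\section{Statistical Toolbox}\label{app:stat}
Let $\KL_k(\theta,\eta)=\E_\theta\log(\pi^k_\theta/\pi^k_\eta)$.

\begin{lemma}\label{lem:kl}
We have $\KL_k(\theta,\eta)\lesssim d_k(\theta,\eta)^2\le2\,\KL_{2k}(\theta,\eta)$. If $d_k(\theta,\eta)\le1/10$, then $\P_\theta(\mathcal A)^2\le2\,\P_\eta(\mathcal A)$ for every event $\mathcal A$ determined by the first $k$ outputs.
\end{lemma}
\begin{proof}
Let $E=W_\eta\Phi_\theta-I$, and let $T$ be the lower block Toeplitz matrix formed from the first $k$ coefficients of $I+E$. The first $k$ residuals of model $\eta$ are an invertible function of the outputs. Their law is $\N(0,I)$ under $\eta$ and $\N(0,TT^*)$ under $\theta$. The matrix $T$ is lower triangular with diagonal entries in $[M^{-2},M^2]$. Hence
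\[
2\,\KL_k=\sum_{i\ne j}T_{ij}^2+\sum_i(T_{ii}^2-1-2\log T_{ii}),\qquad \norm{T-I}_F^2=\sum_{j<k}(k-j)\norm{E_j}_F^2\le d_k^2.
\]
On that interval, $(x-1)^2\le x^2-1-2\log x\lesssim(x-1)^2$. The upper bound gives $\KL_k\lesssim d_k^2$. The lower bound, used at horizon $2k$, gives $d_k^2\le2\,\KL_{2k}$.

If $d_k\le1/10$, then $\Delta=TT^*-I$ has $\norm{\Delta}_F\le0.21$. A Gaussian integral gives
\[
\E_\eta(\pi_\theta^k/\pi_\eta^k)^2=\det(I-\Delta^2)^{-1/2}\le(1-\norm{\Delta}_F^2)^{-1/2}\le2 .
\]
The last claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}
By Markov's inequality, the probability is at most the affinity $\mathcal B_k=\int(\pi_\theta^k\pi_\eta^k)^{1/2}$. For two centered Gaussian laws whose covariances have generalized eigenvalues $\mu_i$,
\[
-\log\mathcal B=\frac12\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}},\qquad \KL=\frac12\sum_i(\mu_i-1-\log\mu_i).
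\]
For all $\mu>0$ we have $\log\frac{1+\mu}{2\sqrt\mu}\gtrsim\min\{1,\mu-1-\log\mu\}$. Indeed, both sides vanish to exactly second order at $1$, and the left side is bounded below away from $1$. So $-\log\mathcal B\gtrsim\min\{1,\KL\}$ in every dimension. Lemma~\ref{lem:kl} gives $\KL_{2j}\ge1/18$, and therefore $\mathcal B_{2j}\le e^{-c}$.

Split time into blocks of length $2j$. Given the past, a block of outputs is Gaussian under either model. By \eqref{eq:kf}, its conditional covariance equals the covariance of the first block under that model. For fixed covariances, the affinity of two Gaussian laws is largest when their means agree. So the conditional affinity of every block is at most $\mathcal B_{2j}$, whatever the past. Integrating out the blocks from last to first gives $\mathcal B_k\le e^{-c\lfloor k/(2j)\rfloor}$.\qed

\section{Proof of Theorem~\ref{thm:main}}
\textbf{Selection probabilities.} Fix $\theta$ and $k\ge\nu$. By maximality of $\Net_k$ and \eqref{eq:sym}, some $\bar\theta\in\Net_k$ has $d_k(\theta,\bar\theta)\le1/10$. Suppose that $\eta\in\Net_k$ has $d_j(\theta,\eta)>1/2$ for some $j\le k$. Then $d_j(\bar\theta,\eta)\ge1/3$ by \eqref{eq:tri}. The algorithm selects $\eta$ only if $\pi_\eta^k\ge\pi_{\bar\theta}^k$. So Lemmas~\ref{lem:kl} and~\ref{lem:test} give
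\begin{equation}\label{eq:select}
\P_\theta(\hat\theta_k=\eta)\le\big(2\,\P_{\bar\theta}(\pi_\eta^k\ge\pi_{\bar\theta}^k)\big)^{1/2}\lesssim e^{-ck/j}.
\end{equation}

\textbf{Error at one time.} Let $r\ge1$ and $\ell_k=\norm{\tilde z_k-\hat z_k^\theta}^2$. For fixed $\eta$, the vector $\hat z_k^\eta-\hat z_k^\theta$ is centered Gaussian under $\theta$. Its squared length thus has $L^{2r}$ norm at most $4rD_k(\theta,\eta)$. By the inequalities of Minkowski and H\"older,
\[
\norm{\ell_k}_{L^r}\le4r\sum_{\eta\in\Net_k}\P_\theta(\hat\theta_k=\eta)^{1/(2r)}D_k(\theta,\eta).
\]
Consider the times $j_i=\lfloor k/2^i\rfloor$, $i\ge0$, that are at least $\nu$. Put $\eta$ in group $i$ if $i$ is the smallest index with $d_{j_i}(\theta,\eta)\le1/2$. Group $i$ has three properties.
\begin{itemize}
\item It has $\lesssim2^{bi}$ members, by Lemma~\ref{lem:pack}.
\item Each member has $D_k(\theta,\eta)\lesssim2^{bi}D_{j_i}(\theta,\eta)\le2^{bi}\omega_{j_i}(\theta)$, by Lemma~\ref{lem:growth}.
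\item Each member is selected with probability $\lesssim e^{-c2^i}$. This is trivial for $i=0$, and otherwise it is \eqref{eq:select} with $j=j_{i-1}$.
\end{itemize}
A model that is in no group has $d_j(\theta,\eta)>1/2$ at the last of the times $j_i$, which is below $2\nu$. It is selected with probability $\lesssim e^{-ck}$. There are $\lesssim k^b$ such models, and \eqref{eq:crude} bounds their $D_k$. Altogether,
\begin{equation}\label{eq:onestep}
\norm{\ell_k}_{L^r}\lesssim r\sum_{i:\,j_i\ge\nu}2^{bi}e^{-c2^i/r}\,\omega_{j_i}(\theta)+rk^be^{-ck/r}.
\end{equation}
For $k<\nu$ we have $\norm{\ell_k}_{L^r}\lesssim r$. Taking $r=1$ proves the last claim of (a).

\textbf{Regret.} Sum \eqref{eq:onestep} over $k\le N$. For fixed $i$, each value of $\lfloor k/2^i\rfloor$ occurs at most $2^i$ times. The sums $\sum_i2^{(b+1)i}e^{-c2^i/r}$ and $\sum_kk^be^{-ck/r}$ are bounded by a polynomial in $r$. Hence
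\[
\norm{\LL_N}_{L^r}\lesssim r^b\Big(1+\sum_{k\le N}\omega_k(\theta)\Big).
\]
The case $r=1$ bounds the regret. Markov's inequality with $r=\log(e/\delta)$ gives the bound in probability.

\textbf{Lower bound.} Let $d_k(\theta,\eta)\le1$ and $\Delta=\hat z_k^\eta-\hat z_k^\theta$, and assume $D_k=D_k(\theta,\eta)>0$. For any estimate, $\norm{\tilde z_k-\hat z_k^\theta}^2+\norm{\tilde z_k-\hat z_k^\eta}^2\ge\norm{\Delta}^2/2$. Therefore
\[
\Err_k(\theta)+\Err_k(\eta)\ge\frac12\int\norm{\Delta}^2\min\{\pi_\theta^k,\pi_\eta^k\}.
\]
We use the inequality $\int\min\{\pi_\theta^k,\pi_\eta^k\}\ge\frac12e^{-\KL_k}$ \citep[Lemma~2.6]{Tsy}. By Lemma~\ref{lem:kl}, its right side is at least a constant $2c_0>0$. Under $\theta$, some coordinate of $\Delta$ is Gaussian with variance at least $D_k/n_z$. Hence $\P_\theta(\norm{\Delta}^2\le c_0^2D_k/n_z)\le c_0$. Off this event, the measure $\min\{\pi_\theta^k,\pi_\eta^k\}$ has mass at least $c_0$. So the sum of the two errors is at least $c_0^3D_k/(2n_z)$, and $\Err_k^\star\gtrsim\omega_k^\star$ follows.

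Finally, let $2\nu\le k\le N$. For $k/2\le j\le k$, the same pair has $d_j\le1$, and $D_j\gtrsim D_k$ by Lemma~\ref{lem:growth}. Summing over $j$ gives $\Reg_N(\theta)+\Reg_N(\eta)\gtrsim kD_k$. For $k<2\nu$, the single term $j=k$ suffices.\qed

\section{Proof of Theorem~\ref{thm:integer}}
\subsection{Regular parameters}
The number of distinct eigenvalues of $A$ is the rank of the matrix $(\tr A^{i+j})_{0\le i,j<n}$. A bounded, integer valued, lower semicontinuous function is locally constant on an open dense set. On that set the distinct eigenvalues are smooth and have constant multiplicities. The number of them inside the unit circle is again lower semicontinuous. Thus, locally on an open dense set, the eigenvalues on the circle are distinct smooth functions $\lambda_l(\theta)$, and the others stay strictly inside.

On this set, let $X$ be a smooth vector field and let $Y$ be $\Omega_X$ or $\Psi_X$. Partial fractions give
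\begin{equation}\label{eq:pf}
Y(\theta)=\sum_l\sum_{j=1}^n\frac{B_{lj}(\theta)}{(1-\lambda_l(\theta)s)^j}+S(\theta),
\end{equation}
where $S$ is holomorphic in a disc of radius larger than one. The $B_{lj}$ are contour integrals, so they are smooth in $\theta$ and linear in $X$. By Cauchy's estimate, the coefficients of $S$ and their $\theta$-derivatives decay geometrically, locally uniformly in $\theta$.

The series $\partial_XW$ and $\partial_XG$ have denominator $f_\theta^2$ and numerators of degree at most $2n$. Since $\Phi_\theta$ is invertible, $Y=0$ if and only if its first $\nu$ coefficients vanish. Hence each $\V_{i,j}$ is the kernel of a smooth matrix function. The ranks of these functions are locally constant on an open dense subset, where the $\V_{i,j}$ are smooth bundles. So the regular set is open and dense.

In an analytic family, all these functions are analytic. Each step then removes, locally, only zeros of analytic functions that do not vanish identically, namely minors or $1-|\lambda|^2$. These are null sets.

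A pair $(i,j)$ equals $(p(h),q(h))$ for some $h$ exactly when $\V_{i,j}$ is strictly larger than both $\V_{i-1,j}$ and $\V_{i,j-1}$, where an index $-2$ means the empty set. This is because a vector space is not a union of two proper subspaces. In particular, $\alpha$ is constant near a regular point.

From now on we work in a small fixed ball around $\theta^\circ$. The class $\Theta$ will be a smaller ball.

\subsection{Bounds for the sensitivities}
\begin{lemma}\label{lem:sens}
Let $Y$ be as in \eqref{eq:pf}, with $\ord Y(\theta)\le p$ for all $\theta$ near $\theta^\circ$, where $p\ge0$. Then
\begin{align}
\norm{Y(\theta)}_k&\lesssim k^{\gamma(p)/2},\label{eq:size}\\
\norm{Y(\theta')-Y(\theta)}_k&\lesssim k^{\gamma(p)/2}\Big(\norm{\theta'-\theta}+k\max_l|\lambda_l(\theta')-\lambda_l(\theta)|\Big).\label{eq:var}
\end{align}
Let $Y_i$ be finitely many such series of the same size, with bounds $p_i\ge0$. Suppose that $\ord\sum_it_iY_i(\theta^\circ)=\max\{p_i:t_i\ne0\}$ for all real $t\ne0$. Then there is $k_0$ such that, for $k\ge k_0$ and $\theta$ near $\theta^\circ$,
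\begin{equation}\label{eq:indep}
\Big\|\sum_it_iY_i(\theta)\Big\|_k^2\gtrsim\sum_it_i^2k^{\gamma(p_i)}.
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{eq:pf} we have $B_{lj}=0$ for $j>p$. The $i$-th coefficient of $(1-\lambda s)^{-j}$ is $\binom{i+j-1}{j-1}\lambda^i$, so this series has $\norm{\cdot}_k\lesssim k^j$. The series $S$ and its $\theta$-derivatives have $\norm{\cdot}_k\lesssim\sqrt k$. Together with $|\lambda'^i-\lambda^i|\le k|\lambda'-\lambda|$ for $i<k$, this proves \eqref{eq:size} and \eqref{eq:var}.

For \eqref{eq:indep}, consider the Gram matrix of the series $k^{-j}(1-\lambda_ls)^{-j}$ in the Hermitian inner product of $\norm{\cdot}_k$. Entries with different $l$ are $O(1/k)$, by summation by parts. For fixed $l$, the block converges to the Gram matrix of the functions $x^{j-1}/(j-1)!$ in $L^2[0,1]$. So the Gram matrix is uniformly positive definite for large $k$.

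Let $Y=\sum_it_iY_i(\theta)$, with pole coefficients $B_{lj}$. Its holomorphic part has $\norm{\cdot}_k^2\lesssim k\norm{t}^2$. Hence
\[
\sum_{l,j}k^{2j}\norm{B_{lj}}_F^2\lesssim\norm{Y}_k^2+k\norm{t}^2 .
\]
By hypothesis, the following linear maps are injective at $\theta^\circ$, and so uniformly injective nearby. The first sends $t$ to the first $\nu$ coefficients of $Y$. It gives $k\norm{t}^2\lesssim\norm{Y}_k^2$. The others, one for each $p\ge1$, send $(t_i)_{p_i\ge p}$ to $(B_{lj})_{j\ge p}$; these coefficients do not depend on the remaining $t_i$. They give
\[
k^{2p}\sum_{i:\,p_i\ge p}t_i^2\lesssim\sum_l\sum_{j\ge p}k^{2j}\norm{B_{lj}}_F^2\lesssim\norm{Y}_k^2 .
\]
Adding these inequalities proves \eqref{eq:indep}.
\end{proof}

The second term of \eqref{eq:var} is controlled by the fact that slowly learned directions cannot move the poles.

\begin{lemma}\label{lem:poles}
If $p(h)\le0$, then $\partial_h\lambda_l=0$ for every $l$.
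\end{lemma}
\begin{proof}
We have $\det W_\theta=a_\theta/(f_\theta\det L_\theta)$ and $\tr\Omega_h=\partial_h\log\det W_\theta$. Let $m_l$ be the multiplicity of $\lambda_l$. Then $\tr\Omega_h$ equals $-\sum_lm_ls\,\partial_h\lambda_l/(1-\lambda_ls)$ plus a function without poles on the circle. If $\Omega_h$ has no pole there, all $\partial_h\lambda_l$ vanish.
\end{proof}

Let $\theta(u)$ be an integral curve of $X$, and put $U(u)=W_{\theta(u)}\Phi_{\theta(0)}$. Differentiating and inserting $\Phi_{\theta(u)}W_{\theta(u)}=I$ gives the exact identities
\begin{equation}\label{eq:transport}
U(\tau)-I=\int_0^\tau\Omega_X(\theta(u))U(u)\,du,\qquad
(G_{\theta(\tau)}-G_{\theta(0)})\Phi_{\theta(0)}=\int_0^\tau\Psi_X(\theta(u))U(u)\,du .
\end{equation}
By \eqref{eq:norm}, $\norm{YU}_k\le\norm{Y}_k(1+\norm{U-I}_k)$. So Gr\"onwall's inequality yields
\begin{equation}\label{eq:gron}
1+\norm{U(\tau)-I}_k\le\exp\int_0^\tau\norm{\Omega_X(\theta(u))}_k\,du .
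\end{equation}

\subsection{Proof of Lemma~\ref{lem:box}}
Let $\theta(u)$, $0\le u\le1$, be the integral curve of $X=\sum_it_iX_i$ from $\theta$ to $\eta=\exp_\theta(t)$. Write $\Lambda_j=\Lambda_j(t)$. The fields with $p_i=-1$ have $\Omega_{X_i}=0$. By \eqref{eq:size} and Lemma~\ref{lem:poles}, for every $j$,
\[
\norm{\Omega_X(\theta(u))}_j\lesssim\Lambda_j,\qquad
j\,|\lambda_l(\theta(u))-\lambda_l(\theta)|\lesssim j\sum_{i:\,p_i\ge1}|t_i|\lesssim\Lambda_j .
\]
Also $\norm{\theta(u)-\theta}\lesssim\norm{t}$. If $\Lambda_j\le1$, then \eqref{eq:gron} gives $\norm{U(u)-I}_j\lesssim\Lambda_j$. Applying \eqref{eq:var} to each $\Omega_{X_i}$ in \eqref{eq:transport}, we get
\[
\norm{U(1)-I-\Omega_X(\theta)}_j\lesssim\Lambda_j(\norm{t}+\Lambda_j).
\]
By the choice of the frame, the $\Omega_{X_i}$ with $p_i\ge0$ satisfy the hypothesis of \eqref{eq:indep}. So $\norm{\Omega_X(\theta)}_j\gtrsim\Lambda_j$ for $j\ge k_0$. Hence there is a constant $\epsilon>0$ such that
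\begin{equation}\label{eq:local}
j\ge k_0,\quad\norm{t}\le\epsilon,\quad\Lambda_j\le\epsilon\quad\Longrightarrow\quad d_j(\theta,\eta)\gtrsim\Lambda_j .
\end{equation}

Let $t$ be so small that $\norm{t}\le\epsilon$ and $\Lambda_{k_0}\le\epsilon$. Let $k\ge k_0$ and $d_k(\theta,\eta)\le1$. If $\Lambda_k\le\epsilon$, there is nothing to prove. Otherwise let $j\in[k_0,k)$ be the largest integer with $\Lambda_j\le\epsilon$. Since $\gamma(p_i)\le2n$, we have $\Lambda_j\ge2^{-n}\Lambda_{j+1}>2^{-n}\epsilon$. By \eqref{eq:norm} and \eqref{eq:local},
\[
1\ge d_k(\theta,\eta)^2\ge\frac kj\,d_j(\theta,\eta)^2\gtrsim\frac kj .
\]
Therefore $\Lambda_k\le(k/j)^n\Lambda_j\lesssim1$.\qed

\subsection{Upper bound}
Let $\theta,\eta\in\Theta$ with $d_k(\theta,\eta)\le1$ and $k\ge k_0$. If $\Theta$ is small enough, the inverse function theorem gives $\eta=\exp_\theta(t)$ with $t$ small enough for Lemma~\ref{lem:box}. Thus $|t_i|\lesssim k^{-\gamma(p_i)/2}$ for all $i$. By \eqref{eq:gron}, $\norm{U(u)-I}_k\lesssim1$ along the curve.

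We have $p(X_i)=p_i$ at every nearby point, and $\alpha$ is locally constant. So wherever $\Psi_{X_i}\ne0$, its order $q$ satisfies $\gamma(q)\le\alpha+\gamma(p_i)$. By \eqref{eq:size} and \eqref{eq:transport},
\[
\sqrt{kD_k(\theta,\eta)}\lesssim\sum_i|t_i|\,k^{(\alpha+\gamma(p_i))/2}\lesssim k^{\alpha/2}.
\]
Together with \eqref{eq:crude} for $k<k_0$, this gives $\omega_k^\star\lesssim k^{\alpha-1}$ for all $k$. By Theorem~\ref{thm:main}(a), Algorithm~\ref{alg} has $\Err_k(\theta)\lesssim k^{\alpha-1}$ uniformly on $\Theta$. Summing over $k$ bounds its regret.

\subsection{Lower bound}
Let $h$ attain the maximum in \eqref{eq:alpha} at $\theta^\circ$, with orders $p$ and $q\ge0$. Extend $h$ to a smooth section $X$ of $\V_{p,q}$. Let $\theta(u)$, $0\le u\le2u_0$, be an integral curve of $X$ that starts at $\theta^\circ$ and stays in $\Theta$. For a small constant $\epsilon\le u_0$, put $\tau_k=\epsilon k^{-\gamma(p)/2}$. Fix $u\le u_0$ and consider the pair $\theta=\theta(u)$, $\eta=\theta(u+\tau_k)$.

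On the arc between them, the parameter moves by $O(\epsilon)$. The eigenvalues $\lambda_l$ move by $O(\epsilon/k)$, because they are constant if $p\le0$, and $\tau_k\le\epsilon/k$ otherwise. By \eqref{eq:size}, the integral of $\norm{\Omega_X}_k$ over the arc is $O(\epsilon)$; it is zero if $p=-1$. So \eqref{eq:gron} gives $\norm{U-I}_k\lesssim\epsilon$ on the arc, and $d_k(\theta,\eta)\le1$ for small $\epsilon$. By \eqref{eq:size}, \eqref{eq:var} and \eqref{eq:transport},
\[
\norm{(G_\eta-G_\theta)\Phi_\theta-\tau_k\Psi_X(\theta)}_k\lesssim\epsilon\,\tau_kk^{\gamma(q)/2}.
\]
Applying \eqref{eq:indep} to the single series $\Psi_X$ gives $\norm{\Psi_X(\theta)}_k\gtrsim k^{\gamma(q)/2}$ for large $k$. None of these constants depends on $\epsilon$. Fixing $\epsilon$ small enough, we obtain $kD_k(\theta,\eta)\gtrsim k^\alpha$.

Now apply Theorem~\ref{thm:main}(b) to this pair and integrate over $u\in[0,u_0]$. For every algorithm and all large $k$,
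\[
\int_0^{2u_0}\Err_k(\theta(u))\,du\gtrsim k^{\alpha-1}.
\]
This bounds $\Err_k^\star$ from below. The curve does not depend on $k$, so summing over $k\le N$ gives $\Reg_N^\star\gtrsim\sum_{k\le N}k^{\alpha-1}$ for large $N$.\qed

\section{Proof of Theorem~\ref{thm:test}}
\begin{lemma}\label{lem:reg}
Let $j\ge0$. Then $p(h)\le j$ if and only if \eqref{eq:reg} has a solution $Z$. In that case the solution is unique, and $q(h)\le j$ if and only if $HZ+\dot HV_j=0$.
\end{lemma}
\begin{proof}
Put $e_k=L\varepsilon_k$. Let $\psi_k$ be the derivative of the filter state in direction $h$, with the outputs held fixed. By \eqref{eq:kf},
\[
\psi_{k+1}=F\psi_k+(\dot A-K\dot C)\hat x_k+\dot Ke_k .
\]
The series $\Omega_h$ and $s\Psi_h$ are the transfer functions from $\varepsilon$ to
\[
\partial_h(L^{-1})e_k-L^{-1}(C\psi_k+\dot C\hat x_k)\qquad\text{and}\qquad H\psi_k+\dot H\hat x_k ,
\]
respectively. Split $\hat x_k$ along the invariant subspaces of $A$. It equals $V\xi_k$ plus a stable filter of $e$, where $\xi_{k+1}=J\xi_k+K_1e_k$ for some matrix $K_1$. The pair $(J,K_1)$ is controllable. Otherwise, a left eigenvector of $A$ with an eigenvalue on the circle would annihilate $K$, and this would be an eigenvalue of $F$.

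The spectra of $J$ and $F$ are disjoint. So the Sylvester equation
\[
Z_0J=FZ_0+(\dot A-K\dot C)V
\]
has a unique solution. Substitution shows that $\psi_k-Z_0\xi_k$ is a stable filter of $e$. Hence the pole orders of $\Omega_h$ and $\Psi_h$ on the circle are those of $B(I-sJ)^{-1}K_1$, with $B=CZ_0+\dot CV$ and $B=HZ_0+\dot HV$, respectively.

Such a function has poles of order at most $j$ exactly when $BJ_0^i\Pi K_1=0$ for all $i\ge j$ and all spectral projectors $\Pi$ of $J$. By controllability, this is equivalent to $BJ_0^j=0$. With $Z_j=Z_0J_0^j$, we conclude that
\[
p(h)\le j\iff CZ_j+\dot CV_j=0,\qquad q(h)\le j\iff HZ_j+\dot HV_j=0 .
\]
Since $J_0$ commutes with $J$, the matrix $Z_j$ is the unique solution of
\[
ZJ=AZ+\dot AV_j-K(CZ+\dot CV_j).
\]
So any solution of \eqref{eq:reg} equals $Z_j$, and $Z_j$ solves \eqref{eq:reg} exactly when $CZ_j+\dot CV_j=0$.
\end{proof}

The function $\gamma$ is strictly increasing. Hence $\alpha\le0$ if and only if $p(h)\le j$ implies $q(h)\le j$ for all $h$ and all $j\ge-1$. The case $j=-1$ is condition (i). By Lemma~\ref{lem:reg}, the cases $j\ge0$ are condition (ii). If either fails, the integer $\alpha$ is at least $1$. Theorem~\ref{thm:integer} completes the proof.\qed

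\section{Proof of Theorem~\ref{thm:rational}}
We use two standard facts \citep{BPR}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A nonnegative semialgebraic function of $t$ is either zero for large $t$, or asymptotic to a positive multiple of $t^\alpha$ with $\alpha$ rational.

For a series $X$ as in Lemma~\ref{lem:growth} and real $t\ge\nu$, define
\[
\langle X\rangle_t^2\triangleq t\sum_{j\ge0}(1-1/t)^j\norm{X_j}_F^2 .
\]
For an integer $k\ge\nu$, we have $(1-1/k)^j\ge1/3$ when $j<k$. Splitting the sum into blocks of length $k$ and using Lemma~\ref{lem:growth}, we get
\begin{equation}\label{eq:abel}
\tfrac13\norm{X}_k^2\le\langle X\rangle_k^2\le\sum_{r\ge1}e^{1-r}\norm{X}_{rk}^2\le b_0\norm{X}_k^2
\end{equation}
for a constant $b_0\ge1$.

The coefficients of $X$ can be written as $X_j=\mathsf C\mathsf A^{j-1}\mathsf B$ for $j\ge1$. Here $\rho(\mathsf A)\le1$, and $X_0,\mathsf A,\mathsf B,\mathsf C$ are rational in the matrices $A,C,K,L,H$ of the two models. Summing a geometric series in $(1-1/t)\,\mathsf A\otimes\mathsf A$ shows that $\langle X\rangle_t^2$ is rational in these matrices and in $t$. The matrices $K$ and $L$ are semialgebraic functions of the model, since the stabilizing Riccati solution and the Cholesky factor are unique and have first-order definitions. Hence
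\[
v(t)\triangleq\sup\big\{\langle(G_\eta-G_\theta)\Phi_\theta\rangle_t^2:\ \theta,\eta\in\Theta,\ \langle W_\eta\Phi_\theta-I\rangle_t\le1\big\}
\]
is semialgebraic. It is finite by \eqref{eq:crude}.

We claim that, for large $k$ and $j=\lfloor k/b_0\rfloor$,
\begin{equation}\label{eq:sandwich}
v(3k)\lesssim k\,\omega_k^\star\lesssim v(j).
\end{equation}
Write $E=W_\eta\Phi_\theta-I$ and $X=(G_\eta-G_\theta)\Phi_\theta$. If $\langle E\rangle_{3k}\le1$, then $\norm{E}_k^2\le\frac13\norm{E}_{3k}^2\le1$ by \eqref{eq:norm} and \eqref{eq:abel}. Also $\langle X\rangle_{3k}^2\lesssim\norm{X}_k^2=kD_k$ by \eqref{eq:abel} and Lemma~\ref{lem:growth}. This proves the left inequality. If $\norm{E}_k\le1$, then $\langle E\rangle_j^2\le b_0j/k\le1$, and $kD_k\lesssim\norm{X}_j^2\le3\langle X\rangle_j^2$. This proves the right one.

By \eqref{eq:sandwich}, either $\omega_k^\star=0$ for large $k$, or $\omega_k^\star\asymp k^{\alpha-1}$ with $\alpha$ rational. The bounds on the excess error and on the regret now follow from Theorem~\ref{thm:main}. The last example of Section~\ref{sec:ext} realizes every positive rational.\qed

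\end{document}
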